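# On the time needed to beat the factor two in minimum cost input-connectivity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the problem of selecting, from a prescribed input matrix with non-negative costs, a cheapest set of input-connections that keeps a linear system structurally controllable. Dey, Balachandran and Chatterjee gave a polynomial-time 2-approximation. For systems with $m$ inputs and $n$ states and inputs in total, we give a deterministic $(3/2+\varepsilon)$-approximation in time $2^{O(\sqrt m\log^3 n)}$, up to a polynomial factor, for every fixed $\varepsilon>0$. More generally, for each integer $h\ge2$ we obtain any fixed ratio above an explicit $\alpha_h<2$ with $m^{1/h}$ in place of $\sqrt m$. Under the Exponential Time Hypothesis (ETH), the exponent $1/h$ is optimal on a non-empty open interval of ratios starting at $\alpha_h$, and the optimal exponent for the ratio $2-\varepsilon$ is $(1/2+o(1))\varepsilon$ as $\varepsilon\to0$. In polynomial time we obtain the ratio $2-\Omega(1/\log(m+1))$.

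*Keywords:* structural controllability, matching, subexponential approximation.

## 1. Introduction

In a power grid or a multi-agent network, each controller can be wired to only some of the states, and every wire has a price. The designer wants the cheapest wiring under which the system is structurally controllable. Two requirements must be met: every state must be accessible from an input, and there must be no dilation. Either one alone can be met at minimum cost in polynomial time. Combining the two solutions gives the 2-approximation of Dey, Balachandran and Chatterjee [1, Theorem 4.15], who left the hardness of the general problem open.

To do better, one must find connections that serve both requirements at once. We determine how much time this takes. Put
$$\gamma_0=1,\qquad \gamma_{j+1}=1-e^{-\gamma_j},\qquad \alpha_h=1+\frac1{1+\gamma_{h-2}}\ \ (h\ge2),\qquad \beta_h=2-\gamma_h\ \ (h\ge1).$$
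Let $m$ be the number of inputs and $n$ the number of states and inputs together. Suppressing factors polynomial in the input length, we prove the following.

- For fixed $h\ge2$ and $\varepsilon>0$, the ratio $\alpha_h+\varepsilon$ is attained in time $2^{O(m^{1/h}\log^3n)}$. Here $\alpha_2=3/2$.
- Under ETH, no fixed ratio below $\beta_h$ is attained in time $2^{O(n^\theta)}$ with $\theta<1/h$, even for costs in $\{0,1\}$. We have $\alpha_h<\beta_h$, so the two exponents coincide for every ratio in $(\alpha_h,\beta_h)$.
- The ratio $2-\Omega(1/\log(m+1))$ is attained in polynomial time.

The algorithms are deterministic and need no assumption beyond feasibility of the instance.

§2 states the problem and discusses earlier work, and §3 collects the results we quote. The algorithms and lower bounds are in §4, examples are in §5, and all proofs are in §6.

## 2. Problem Formulation

We write $[t]=\{1,\dots,t\}$. Logarithms are to base 2.

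### 2.1. Model of the linear system

Let $A\in\{0,\star\}^{d\times d}$ and $B\in\{0,\star\}^{d\times m}$ be the sparsity patterns of a system $\dot x=\bar Ax+\bar Bu$, and put $n=d+m$. The pair $(A,B)$ is *structurally controllable* if some choice of values for the $\star$ entries gives a controllable system.

The digraph $G(A)$ has the states $v_1,\dots,v_d$ as vertices, and a *state-connection* $v_j\to v_i$ whenever $A_{ij}=\star$. The digraph $G(A,B)$ also has the inputs $u_1,\dots,u_m$, and an *input-connection* $u_j\to v_i$ whenever $B_{ij}=\star$. This connection has a rational cost $w_{ij}\ge0$, given in binary.

### 2.2. Problem statement

Assume that $(A,B)$ is structurally controllable. Let $\mathcal K$ consist of the patterns $B'$, obtained by replacing some entries of $B$ by zero, for which $(A,B')$ is structurally controllable. Let $\|B'\|_w$ be the total cost of the input-connections of $B'$. The problem is
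$$\operatorname*{minimize}_{B'\in\mathcal K}\ \|B'\|_w. \tag{$\mathcal P_1$}$$
Its optimal value is OPT. A *$\rho$-approximation* returns $B^*\in\mathcal K$ with $\|B^*\|_w\le\rho\,\mathrm{OPT}$. We write "poly" for a polynomial in the input length, and define
$$\theta(\rho)=\inf\{\theta>0:\ (\mathcal P_1)\text{ has a deterministic }\rho\text{-approximation in time }2^{O(n^\theta)}\,\mathrm{poly}\}.$$

**Related work.** When the input matrix is unconstrained and costs depend only on the actuated state, the problem is solvable in polynomial time [2]. Problem $(\mathcal P_1)$ is solved exactly in [1] when the bipartite graph of $A$ has a perfect matching, or when $G(A)$ is strongly connected or a rooted tree. Zhang, Xia and Zhan [3] find further tractable classes through total unimodularity. For general instances we know of no published ratio below 2.

The closest algorithmic work is that of Chekuri, Rohwedder, Singer, Vondrák and Zenklusen [4]. They reduce submodular maximization over bipartite perfect matchings to submodular orienteering, by a local search along closed walks. Belgi and Nutov [5] give a polynomial-time logarithmic approximation for the latter problem. Our local search follows [4]. To accommodate costs we rescale the submodular term against the linear one, a device familiar from [6]. Our polynomial-time result is a short consequence of these ideas and [5].

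The subexponential algorithm also uses the recursive splitting of walks of Chekuri and Pál [7], tree rounding as in [8, 9], the shifting argument of [10], and ball growing as in [11]. Its new ingredient is a branching over cuts that an optimal matching crosses only a few times. Without this step, our argument for the ratio $\alpha_h+\varepsilon$ would give the exponent $1/(h-1)$ and would miss the lower bound.

The lower bound iterates Feige's coverage gadget [12] in the recursive manner of Halperin and Krauthgamer [13]. Tight subexponential trade-offs for logarithmic ratios are known for Set Cover [14].

## 3. Background

A *source strongly connected component* (SSCC) of $G(A)$ is a strongly connected component that no state-connection enters from outside. Let $\mathcal S_1,\dots,\mathcal S_q$ be the SSCCs.

The bipartite graph $\Gamma(A,B)$ has the states and inputs on the left and a second copy of the states on the right. Each connection of $G(A,B)$ gives an edge from its tail on the left to its head on the right. A *system of distinct representatives* (SDR) is a matching that saturates the right side. Lin's criterion has the following form.

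**Theorem 3.1** ([15]; see [1, §3]). *The pair $(A,B)$ is structurally controllable if and only if $\Gamma(A,B)$ has an SDR and an input-connection enters every SSCC.*

The next result is used only for the polynomial-time algorithm.

**Theorem 3.2** ([5, Theorem 3(i)]). *There are a constant $c_0>0$ and a deterministic polynomial-time algorithm with the following property. Its input is a digraph with non-negative lengths, a vertex $x$, a budget, an integer $s\ge1$, and a value oracle for a monotone submodular function $f$ on vertex sets with $f(\emptyset)=0$. It returns a closed walk through $x$ within the budget. The value of this walk is at least $c_0f(Y)/\log(s+1)$ for every set $Y$ of at most $s$ vertices lying on a closed walk through $x$ within the budget.*

A *label cover instance* consists of a bipartite multigraph $(V_1,V_2,E)$ without isolated vertices, alphabets $\Sigma_1,\Sigma_2$, and maps $\pi_e:\Sigma_1\to\Sigma_2$ for $e\in E$. A labelling of the vertices *satisfies* $e$ if $\pi_e$ maps the label of its left end to the label of its right end.

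**Theorem 3.3** (Moshkovitz and Raz [16]). *For every fixed $\delta>0$, a 3-CNF formula of size $N$ can be transformed in polynomial time into a label cover instance of size $N^{1+o(1)}$ with alphabets of constant size. If the formula is satisfiable, some labelling satisfies all edges. Otherwise every labelling satisfies at most $\delta|E|$ edges.*

We use ETH in the form given by sparsification [17]: satisfiability of 3-CNF formulas with $N$ variables and clauses in total cannot be decided in deterministic time $2^{o(N)}$.

We also use explicit expanders [18]. For every $\delta>0$ there is a degree for which a regular multigraph on any given number of vertices, with loops allowed, can be built in polynomial time so that all non-principal eigenvalues of its random walk have absolute value at most $\delta$.

## 4. Main Results

### 4.1. Coloured matchings and local search

Add $m$ dummy vertices to the right side of $\Gamma(A,B)$, each adjacent to every left vertex. The resulting graph $\widehat\Gamma$ has $n$ vertices on each side. Its perfect matchings are the SDRs, completed by dummy edges.

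Edges representing input-connections keep their costs $w$, and all other edges have cost zero. An input-connection entering $\mathcal S_c$ has *colour* $c$. All other edges are uncoloured. Let $p_c$ be the least cost of an edge of colour $c$, and put $P=\sum_cp_c$. For an edge set $F$, let $p(F)$ be the sum of $p_c$ over the distinct colours in $F$. Define
$$\operatorname{cost}(M)=w(M)+P-p(M).$$
Let $U$ be the value of $\operatorname{cost}$ at a perfect matching that minimizes $w$.

**Lemma 4.1.** *Every perfect matching $M$ of $\widehat\Gamma$ yields, in polynomial time, a pattern $B_M\in\mathcal K$ with $\|B_M\|_w=\operatorname{cost}(M)$. Moreover,*
$$\mathrm{OPT}=\min_M\operatorname{cost}(M),\qquad \max\{w(M),P\}\le\operatorname{cost}(M),\qquad \mathrm{OPT}\le U\le2\,\mathrm{OPT}.$$

We may therefore assume $U>0$. For rational parameters $\gamma,\eta\in(0,1]$, chosen later, put
$$\kappa=\frac1{1+\gamma},\qquad \tau=\frac{\eta U}{n},\qquad \Phi(M)=w(M)+\kappa\,(P-p(M)).$$

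Let $G$ be a spanning subgraph of $\widehat\Gamma$ with a perfect matching $M$. Write $M_x$ for the edge of $M$ at a left vertex $x$. The *exchange digraph* $D_M$ has the left vertices as its vertices. Each edge of $G\setminus M$ that joins $x$ to the $M$-partner of $x'$ is regarded as an arc $x\to x'$. The tail of a coloured arc is always an input.

*Switching* along a directed cycle replaces $M_x$ by the arc leaving $x$, for every $x$ on the cycle. The result is again a perfect matching. For any perfect matching $M^*$ of $G$, the arcs of $M^*\setminus M$ form vertex-disjoint directed cycles.

Choose one representative edge of $M$ for each colour occurring in $M$. Set $\ell(x)=p_c$ if $M_x$ represents $c$, and $\ell(x)=0$ otherwise. For an arc $e$ leaving $x$, and for a set of arcs $F$, define
$$\lambda(e)=w(e)-w(M_x)+\kappa\,\ell(x)+\tau,\qquad g(F)=p(M\cup F)-p(M).$$
The length $\lambda(W)$ of a walk counts arcs with multiplicity, whereas its gain $g(W)$ counts each new colour once. A closed walk $W$ is *improving* if $\lambda(W)<\kappa g(W)$.

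**Lemma 4.2.** *From an improving closed walk one can extract, in polynomial time, a cycle whose switching decreases $\Phi$ by at least $\tau$.*

> **Algorithm 1: local search.**
> *Input:* a graph $G$ having a perfect matching with $w\le U$, and a routine that proposes closed walks.
> 1. Let $M$ be a perfect matching of $G$ that minimizes $w$.
> 2. If $D_M$ has a cycle of negative length, switch along it and repeat this step.
> 3. Use vertex potentials to make all arc lengths non-negative. This preserves the lengths of closed walks, and we still call the lengths $\lambda$.
> 4. Run the routine. If it proposes an improving walk, apply Lemma 4.2 and go to Step 2. Otherwise return $M$.

Initially $\Phi\le2U$, and always $\Phi\ge0$. Negative cycles are improving, so there are at most $2n/\eta$ switches.

The next lemma gives a condition under which the output is nearly optimal.

**Lemma 4.3.** *Suppose that $G$ contains a perfect matching $M^*$ with $\operatorname{cost}(M^*)=\mathrm{OPT}$. Let $C$ range over the cycles of $M^*\setminus M$ in $D_M$, and put $\Lambda=\sum_C\lambda(C)$. If*
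$$\kappa\gamma\sum_Cg(C)\le(1+\eta)\Lambda+n\tau, \tag{4.1}$$
*then $\operatorname{cost}(M)\le(1+\kappa+5\eta)\,\mathrm{OPT}$.*

Using Theorem 3.2 as the routine gives a first improvement on the factor 2.

**Theorem 4.4.** *For an absolute constant $c>0$, problem $(\mathcal P_1)$ has a deterministic polynomial-time approximation with ratio $2-c/\log(1+\min\{q,m\})$.*

### 4.2. Constant ratios below two

Our second routine competes with closed walks that have few relevant arcs.

**Lemma 4.5.** *Let $j\ge0$ and $b\ge1$ be integers, and suppose that $\lambda\ge0$ and $\gamma\le\gamma_j$. In deterministic time $n^{O((j+1)b)}\,\mathrm{poly}$ one can find a closed walk $W$ in $D_M$, possibly without arcs, such that*
$$\kappa g(W)-\lambda(W)\ge\kappa\gamma\,g(R)-\lambda(W')$$
*for every closed walk $W'$ and every set $R$ of at most $b^{j+1}$ arcs of $W'$.*

A cycle of $M^*\setminus M$ may have too many coloured arcs for this lemma. We would like to cut it into segments and close each segment by a short return path. The next lemma shows that short returns exist unless $M^*$ crosses one of a few explicit cuts only rarely.

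Call $G$ *trimmed* if each of its edges lies in a perfect matching. In that case every arc of $D_M$ lies on a cycle. The connected components of $G$ therefore correspond to the strongly connected components of $D_M$.

For a component $Q$ of $D_M$, let $X_Q$ be its set of inputs. For $S\subseteq Q$ put
$$\sigma(S)=\min\{|X_Q\cap S|,\ |X_Q\setminus S|\}.$$
An edge *crosses* $S$ if it is an arc entering or leaving $S$. Equivalently, it has exactly one end in the union of $S$ and the $M$-partners of $S$. Let $\operatorname{dist}$ denote directed distance under $\lambda$, and put $K=\lceil\log m\rceil+2$.

**Lemma 4.6.** *Let $G$ be trimmed, let $\lambda\ge0$, and let $L\ge1$ be an integer. In polynomial time one can compute a family $\mathcal C$ of subsets of components, each with $\sigma(S)\ge L$, that has the following property.*

*Let $\varphi>0$, and let $M^*$ be a perfect matching of $G$ with more than $\varphi\sigma(S)$ edges crossing $S$, for every $S\in\mathcal C$. Then every component $Q$ with $|X_Q|>8L$ has a vertex $v$ and a set $Z\subseteq X_Q$ with $|Z|\le2L$ such that*
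$$\sum_{x\in X_Q\setminus Z}\big(\operatorname{dist}(v,x)+\operatorname{dist}(x,v)\big)\le\frac{34K}{\varphi}\,\Lambda_Q. \tag{4.2}$$
*Here $\Lambda_Q$ is the total length of the cycles of $M^*\setminus M$ in $Q$.*

If an optimal matching crosses some cut rarely, we can afford to guess the crossing edges and split the graph there. Fix $h\ge2$ and $\varepsilon>0$. Choose positive rationals $\eta\le\min\{1,\varepsilon/6\}$ and $\gamma\in[\gamma_{h-2}-\eta,\gamma_{h-2}]$, and put
$$a=\lceil m^{1/h}\rceil,\qquad L=a^{h-1},\qquad \varphi=\frac{34K}{\eta L}.$$

> **Algorithm 2: branching over cuts.**
> Apply the following procedure to $G=\widehat\Gamma$. Return $B_M$ for a recorded matching $M$ of least cost.
> 1. If $G$ has no perfect matching with $w\le U$, abandon this branch. Otherwise delete the edges that lie in no perfect matching.
> 2. Run Algorithm 1 on $G$, using Lemma 4.5 with $j=h-2$ and $b=8a$. Record its output $M$.
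> 3. Compute the family $\mathcal C$ of Lemma 4.6 for this $M$.
> 4. Consider each $S\in\mathcal C$ and each matching $F$ of at most $\varphi\sigma(S)$ edges crossing $S$. Recurse on the graph obtained from $G$ by deleting every edge outside $F$ that crosses $S$ or shares an end with an edge of $F$.

**Theorem 4.7.** *For every fixed integer $h\ge2$ and every fixed $\varepsilon>0$, Algorithm 2 is a deterministic $(\alpha_h+\varepsilon)$-approximation for $(\mathcal P_1)$. Its running time is $2^{O(m^{1/h}\log^3n)}\,\mathrm{poly}$.*

### 4.3. Lower bounds

Let $H$ be an acyclic multidigraph with a unique source and a unique sink. Suppose that its arcs are coloured with exactly $q\ge1$ colours, and that every source–sink path has $q$ arcs. We build a system from $H$ as follows.

- There is a state $y_e$ for each arc $e$, a state $z_v$ for each vertex $v$ other than the source, and an input $u_v$ for each vertex $v$ other than the sink.
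- For each colour, the states $y_e$ of that colour are joined in a directed cycle, or by a loop if there is only one. Let $y_e^-$ be the predecessor of $y_e$ on its cycle.
- Each arc $e=(v,v')$ gives a state-connection $y_e^-\to z_{v'}$ and an input-connection $u_v\to y_e$ of cost 1.
- Each internal vertex $v$ gives an input-connection $u_v\to z_v$ of cost 0.

**Lemma 4.8.** *This system is structurally controllable, and $n\le3|E(H)|$. Its optimum is $2q-k$, where $k$ is the largest number of distinct colours on a source–sink path of $H$.*

**Lemma 4.9.** *Fix an integer $h\ge1$ and $\zeta\in(0,1)$. Given a 3-CNF formula of size $N$, one can in polynomial time either conclude that it is unsatisfiable, or build such a digraph $H$ with at most $N^{h+o(1)}$ arcs. In the latter case, $k=q$ if the formula is satisfiable, and $k\le(\gamma_h+h\zeta)q$ otherwise.*

**Theorem 4.10.** *Assume ETH. Fix an integer $h\ge1$ and constants $1\le\rho<\beta_h$ and $\theta<1/h$. Then $(\mathcal P_1)$ has no deterministic $\rho$-approximation in time $2^{O(n^\theta)}\,\mathrm{poly}$, even when all costs lie in $\{0,1\}$.*

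**Corollary 4.11.** *We have $\alpha_h<\beta_h$ for every $h\ge2$. Under ETH:*

1. *$\theta(\rho)=1$ for $1\le\rho<1+1/e$.*
2. *$\theta(\rho)=1/h$ for every $h\ge2$ and $\alpha_h<\rho<\beta_h$.*
3. *$\varepsilon/2\le\theta(2-\varepsilon)\le\varepsilon/2+O(\varepsilon^2\log(1/\varepsilon))$ as $\varepsilon\to0$.*

**Remark 4.12.** We do not determine $\theta$ at every ratio. For the remaining $\rho\in[\beta_h,\beta_{h+1})$, our results give $1/(h+1)\le\theta(\rho)\le1/h$ under ETH. The algorithms apply in particular to uniform costs. The lower bounds use two different costs, and we make no optimality claim for the uniform case.

## 5. Illustrative examples

*Example 1.* Let $H$ consist of two internally disjoint source–sink paths with $q\ge3$ arcs each. Colour the first path entirely with colour 1, and the second with $1,\dots,q$. The system of §4.3 has $\mathrm{OPT}=q$.

Both paths give SDRs with $w=q$. The algorithm of [1] may therefore select the first one and pay $2q-1$. Starting from that matching, the exchange cycle $C$ leading to the second path has $g(C)=q-1$ and $\lambda(C)\le\kappa+\eta(2q-1)$. For $\kappa=1/2$ and $\eta<1/10$ this cycle is improving, and switching along it gives the optimum.

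*Example 2.* The first intervals in Corollary 4.11(2) are as follows, rounded to four decimals.

| $h$ | $\alpha_h$ | $\beta_h$ | $\theta(\rho)$ on $(\alpha_h,\beta_h)$, under ETH |
|---|---|---|---|
| 2 | 1.5000 | 1.5315 | 1/2 |
| 3 | 1.6127 | 1.6259 | 1/3 |
| 4 | 1.6810 | 1.6879 | 1/4 |
| 5 | 1.7278 | 1.7319 | 1/5 |

## 6. Appendix

***Proof of Lemma 4.1.*** Let $B_M$ consist of the input-connections in $M$, together with a cheapest connection of each colour missing from $M$. It lies in $\mathcal K$ by Theorem 3.1, and its cost is $\operatorname{cost}(M)$.

Conversely, let $B'\in\mathcal K$, and complete an SDR of $\Gamma(A,B')$ to a perfect matching $M$. For each colour $c$ missing from $M$, the pattern $B'$ has a further connection of colour $c$, which costs at least $p_c$. Hence $\|B'\|_w\ge\operatorname{cost}(M)$.

The bounds $p(M)\le P$ and $p(M)\le w(M)$ give $\max\{w(M),P\}\le\operatorname{cost}(M)$. Finally, $U\le\min_Mw(M)+P\le2\,\mathrm{OPT}$. ∎

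***Proof of Lemma 4.2.*** Decompose the walk into simple cycles. Their lengths sum to $\lambda(W)$, and their gains sum to at least $g(W)$. So one of them, say $C$, is improving.

Let $M'$ be obtained by switching along $C$. A colour of $M$ can disappear only if its representative is removed. Therefore $p(M')\ge p(M)-\sum_{x\in C}\ell(x)+g(C)$, and
$$\Phi(M')-\Phi(M)\le\lambda(C)-\tau|C|-\kappa g(C)<-\tau.\qquad∎$$

***Proof of Lemma 4.3.*** We have $g(M^*)\le\sum_Cg(C)$ and $p(M^*)-p(M)\le g(M^*)\le P$. Thus (4.1) gives
$$\Lambda\ge(1-\eta)\kappa\gamma\,g(M^*)-n\tau\ge\kappa\gamma\,(p(M^*)-p(M))-\eta P-n\tau.$$
The cycles are vertex-disjoint and $\sum_x\ell(x)=p(M)$, so
$$\Lambda\le w(M^*)-w(M)+\kappa\,p(M)+n\tau.$$
Combine these inequalities, using $\kappa+\kappa\gamma=1$, to obtain
$$w(M)-p(M)\le w(M^*)-p(M^*)+\kappa\,p(M^*)+\eta P+2n\tau.$$
Add $P$ to both sides. The claim follows from $p(M^*)\le P\le\mathrm{OPT}$ and $n\tau=\eta U\le2\eta\,\mathrm{OPT}$. ∎

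***Proof of Theorem 4.4.*** Put $s=\min\{q,m\}$. We may take the constant $c_0$ of Theorem 3.2 to be rational and at most 1. Let $\gamma=c_0/\lceil\log(s+1)\rceil$ and $\eta=\gamma/20$.

Run Algorithm 1 on $\widehat\Gamma$ with the following routine. Subdivide each arc of $D_M$, so that $g$ becomes a monotone submodular function of vertex sets. Apply Theorem 3.2 to every original vertex $x$ and every budget $i\tau$ with $0\le i\le\lceil P/\tau\rceil$. Since $P/\tau\le n/\eta$, the total time is polynomial.

Let $M$ be the output, let $M^*$ be optimal, and let $C$ be a cycle of $M^*\setminus M$. This cycle has at most $s$ distinct colours. If $\lambda(C)\le P$, one of the proposed walks $W$ has $\lambda(W)\le\lambda(C)+\tau$ and $g(W)\ge\gamma g(C)$. That walk is not improving, so
$$\kappa\gamma\,g(C)\le\lambda(C)+\tau.$$
The same inequality is trivial if $\lambda(C)>P$. Summing over the cycles gives (4.1). By Lemma 4.3, the ratio is at most $2-\gamma/(1+\gamma)+\gamma/4\le2-\gamma/4$. ∎

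***Proof of Lemma 4.5.*** Fix a shortest path from $x$ to $x'$ for every pair with $x'$ reachable from $x$. A *request* of height $i$ is a triple $(i,x,x')$ for such a pair. Its *options* are defined as follows.

- If $i=0$, an option is a walk from $x$ to $x'$ made of at most $b$ specified arcs, linked to each other and to the endpoints by the fixed shortest paths.
- If $i>0$, an option is a sequence $x=x_0,\dots,x_b=x'$ in which each vertex is reachable from the previous one. Its children are the $b$ requests $(i-1,x_{t-1},x_t)$.

For each vertex $x$, unfold the request $(j,x,x)$ into a tree. This tree has $n^{O((j+1)b)}$ nodes. Selecting one option at each request reached from the root, and concatenating the selected leaves, gives a closed walk. We treat each tree separately and return the best walk found.

*The linear program.* Use variables $0\le z_{\nu,c}\le y_\nu$, for options $\nu$ and colours $c$ absent from $M$, subject to the following constraints.

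- At each request, the $y$-values of its options sum to the $y$-value of its parent. At the root they sum to 1.
- At a leaf $\nu$, we have $z_{\nu,c}=0$ unless its walk contains colour $c$.
- At any other option $\nu$, the value $z_{\nu,c}$ equals the sum of $z_{\nu',c}$ over all options $\nu'$ of its children.

Maximize
$$\kappa\gamma\sum_cp_c\sum_{\nu\text{ option of the root}}z_{\nu,c}\;-\sum_{\nu\text{ leaf}}y_\nu\lambda(\nu).$$

Given $W'$ and $R$, mark one occurrence of each arc of $R$. Split $W'$ into $b^j$ consecutive, possibly empty, subwalks with at most $b$ marks each. This determines a selection of options in the tree of the initial vertex of $W'$. The selected leaves contain $R$ and have total length at most $\lambda(W')$.

Set $y=1$ on the selected options. For each new colour $c$ of $R$, set $z_{\cdot,c}=1$ on one selected leaf containing $c$ and on its ancestors. Set all other variables to zero. This shows that the optimum of that program is at least $\kappa\gamma g(R)-\lambda(W')$.

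*Rounding.* Take an optimal solution. At each reached request, independently select an option with probability proportional to $y$. Each option $\nu$ is selected with probability $y_\nu$, so the expected length is $\sum_{\nu\text{ leaf}}y_\nu\lambda(\nu)$.

We claim that, given the selection of an option $\nu$ of height $i$, colour $c$ occurs below it with probability at least $\gamma_iu$, where $u=z_{\nu,c}/y_\nu\le1$. This is clear for $i=0$.

For $i>0$, let $u_t$ be the sum of $z_{\nu',c}/y_\nu$ over the options $\nu'$ of the $t$-th child. Then $\sum_tu_t=u$. By induction and independence, the probability is at least
$$1-\prod_t(1-\gamma_{i-1}u_t)\ge1-e^{-\gamma_{i-1}u}\ge\gamma_iu.$$
The last step uses concavity on $[0,1]$. Since $\gamma\le\gamma_j$, the expectation of $\kappa g(W)-\lambda(W)$ is at least the optimum of the program.

*Derandomization.* After any partial selection, the expected length and the probability of missing each colour can be computed exactly from the leaves upward. The time is polynomial in the size of the tree and the input. Fix the selections from the root downward, never decreasing the conditional expectation. ∎

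***Proof of Lemma 4.6.*** Fix a component $Q$, write $X=X_Q$, and suppose that $N=|X|>8L$. The *out-ball* of radius $t$ about $T\subseteq Q$ is $\{x\in Q:\operatorname{dist}(T,x)\le t\}$. *In-balls* are defined using $\operatorname{dist}(x,T)$.

*Construction.* For $x\in X$, let $r^+(x)$ be the least radius at which the out-ball about $x$ contains more than $N/2$ inputs. Define $r^-(x)$ likewise for in-balls. Choose $v\in X$ to minimize $\max\{r^+(v),r^-(v)\}$, and call this minimum $r$.

If $r=0$, put $T=\{v\}$. Otherwise put $\Delta=r/K$. Every $x\in X$ has $r^+(x)\ge r$ or $r^-(x)\ge r$. Reversing all arcs if necessary, assume that the first alternative holds for at least $N/2$ inputs.

Start with $Y=X$ and $T=\emptyset$. While $|Y|>3N/4$, choose $x\in Y$ with $r^+(x)\ge r$, and put
$$Y_i=\{y\in Y:\operatorname{dist}(x,y)\le i\Delta\}.$$
For $0\le i\le K-1$ we have $1\le|Y_i|\le N/2$. Since $2^{K-1}>N$, some $i\le K-2$ satisfies $|Y_{i+1}|\le2|Y_i|$. Add $Y_i$ to $T$ and remove $Y_{i+1}$ from $Y$.

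At the end, $|Y|>N/4$ and $|T|\ge(N-|Y|)/2\ge N/8$. By the triangle inequality, $\operatorname{dist}(T,y)>\Delta$ for every remaining $y\in Y$. Hence every out-ball about $T$ of radius at most $\Delta$ has $\sigma\ge N/8>L$.

Put into $\mathcal C$ all out-balls and in-balls about $T$ and about $v$ that have $\sigma\ge L$. There are at most $4|Q|$ of them.

*An integral bound.* Let $(S_t)_{t\ge0}$ be the out-balls about $T$ or about $v$. An arc $e$ leaves $S_t$ only for a set of radii of measure at most $\lambda(e)$. The cycles of $M^*\setminus M$ enter $S_t$ as often as they leave it. So the number of edges of $M^*$ crossing $S_t$ has integral at most $2\Lambda_Q$. By the hypothesis on $M^*$,
$$\int_{\{t:\ \sigma(S_t)\ge L\}}\sigma(S_t)\,dt\le I:=\frac{2\Lambda_Q}{\varphi}. \tag{6.1}$$
The same holds for in-balls.

*Distances to and from $v$.* If $r>0$, applying (6.1) to $T$ gives $\Delta N/8\le I$. Thus $Nr\le8KI$ in all cases.

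Let $Z^+$ consist of $L$ inputs with the largest values of $\operatorname{dist}(v,\cdot)$, and let $S_t$ be the out-balls about $v$. For $t\ge r$, the number of inputs outside $S_t$ equals $\sigma(S_t)$. If one of them is not in $Z^+$, this number exceeds $L$. Therefore (6.1) gives
$$\sum_{x\in X\setminus Z^+}\max\{0,\operatorname{dist}(v,x)-r\}=\int_r^\infty|X\setminus(Z^+\cup S_t)|\,dt\le I.$$
Define $Z^-$ symmetrically, and put $Z=Z^+\cup Z^-$. The left side of (4.2) is at most
$$2Nr+2I\le(16K+2)I\le17KI=\frac{34K}{\varphi}\Lambda_Q.\qquad∎$$

***Proof of Theorem 4.7.*** *Running time.* For an input $u$, let $m_G(u)$ be the number of inputs in its component of $G$. Put
$$\Psi(G)=\sum_u\log m_G(u),\qquad\text{so that}\quad 0\le\Psi(G)\le m\log m.$$
Deleting edges never increases any term of this sum.

After a branching on $(S,F)$ in a component $Q$, every edge of $F$ is a component by itself. Every other new component lies on one side of the cut. For each of the $\sigma(S)$ inputs on the side with fewer inputs, $m_G(u)$ falls from $|X_Q|$ to at most $|X_Q|/2$. So $\Psi$ falls by at least $\sigma(S)$, and along every branch
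$$\sum\sigma(S)\le m\log m.$$

A choice $(S,F)$ has a self-delimiting description of $O((1+|F|)\log n)$ bits, in which $S$ is given by its index in $\mathcal C$. Since $\varphi\sigma(S)\ge\varphi L\ge1$, this is $O(\varphi\sigma(S)\log n)$ bits. Also $m/L\le a$. Every node of the recursion is therefore described by
$$O(\varphi\,m\log m\log n)=O(\eta^{-1}a\log^3n)$$
bits. Algorithm 1 takes time $n^{O(ha)}\,\mathrm{poly}$ at each node. As $a\le2m^{1/h}$, the stated bound follows.

*Approximation ratio.* Fix an optimal $M^*$. A graph containing $M^*$ is never abandoned, because $w(M^*)\le\mathrm{OPT}\le U$. Trimming also preserves $M^*$.

Choose a deepest node whose graph contains $M^*$, and let $M$ be the matching recorded there. For every $S\in\mathcal C$, more than $\varphi\sigma(S)$ edges of $M^*$ cross $S$. Otherwise, taking these edges as $F$ would give a child containing $M^*$. So the conclusion of Lemma 4.6 holds.

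Algorithm 1 stopped at $M$, and $b^{j+1}=(8a)^{h-1}\ge8L$. By Lemma 4.5,
$$\kappa\gamma\,g(R)\le\lambda(W') \tag{6.2}$$
whenever $R$ is a set of at most $8L$ arcs of a closed walk $W'$.

Let $C$ be a cycle of $M^*\setminus M$. If it passes through at most $8L$ inputs, it has at most $8L$ coloured arcs, and (6.2) gives $\kappa\gamma g(C)\le\lambda(C)$.

Otherwise its component $Q$ has more than $8L$ inputs. Take $v$ and $Z$ from Lemma 4.6. List the inputs of $C$ outside $Z$ in cyclic order as $x_1,\dots,x_k$, where $k>6L$. Let $C_i$ be the part of $C$ from $x_i$ to $x_{i+L}$, with indices modulo $k$.

The path $C_i$ has at most $L+|Z|\le3L$ coloured arcs. Close it by shortest paths through $v$ and apply (6.2):
$$\kappa\gamma\,g(C_i)\le\operatorname{dist}(v,x_i)+\lambda(C_i)+\operatorname{dist}(x_{i+L},v).$$
Each arc of $C$ lies in exactly $L$ of these paths. Hence $\sum_i\lambda(C_i)=L\lambda(C)$ and $\sum_ig(C_i)\ge Lg(C)$. It follows that
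$$\kappa\gamma\,g(C)\le\lambda(C)+\frac1L\sum_{i=1}^k\big(\operatorname{dist}(v,x_i)+\operatorname{dist}(x_i,v)\big).$$

The cycles are vertex-disjoint. Summing over all of them and using (4.2), we obtain
$$\kappa\gamma\sum_Cg(C)\le\Big(1+\frac{34K}{\varphi L}\Big)\Lambda=(1+\eta)\Lambda.$$
This implies (4.1). By Lemma 4.3, the ratio is at most $1+\kappa+5\eta\le\alpha_h+6\eta\le\alpha_h+\varepsilon$. ∎

***Proof of Lemma 4.8.*** No state-connection enters a colour cycle from outside, and one enters every $z_v$. So the SSCCs are exactly the $q$ colour cycles. Every non-source vertex of $H$ has an entering arc and every non-sink vertex has a leaving arc, which gives $n\le3|E(H)|$.

Take a source–sink path with $k'$ distinct colours. For each of its arcs $e=(v,v')$, match $y_e$ to $u_v$ and $z_{v'}$ to $y_e^-$. Match every other $y_e$ to $y_e^-$ and every other $z_v$ to $u_v$. This is an SDR with $w=q$. Adding one connection for each missing colour gives a structurally controllable pattern of cost $2q-k'$.

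Conversely, take $B'\in\mathcal K$ and an SDR of $\Gamma(A,B')$. Let $v'$ be the sink. The state $z_{v'}$ has no input-connection, so it is matched to $y_e^-$ for some arc $e=(v,v')$. Then $y_e$ must be matched to its only other in-neighbour, $u_v$. Unless $v$ is the source, $z_v$ must in turn be matched to a state, and the argument repeats.

Since $H$ is acyclic, this traces a source–sink path all of whose $q$ unit-cost connections lie in $B'$. Each colour missing from the path requires a further unit-cost connection. Hence $\|B'\|_w\ge2q-k$. ∎

***Proof of Lemma 4.9.*** Put $t=\lceil2/\zeta\rceil$ and $\delta=\zeta/(2t^2)$, and apply Theorem 3.3. For $i\in V_1$ let $\omega_i=\deg(i)/|E|$, and write $\omega(J)=\sum_{i\in J}\omega_i$.

*Step (i): a coverage instance.* For each vertex of $V_2$, build an expander with eigenvalue bound $\delta$ whose vertices are the edges at that vertex. Use the same degree for all of them. A *test* is a walk $(e_1,\dots,e_t)$ in one of these expanders, counted with multiplicity. There are $O(|E|)$ tests. In a uniformly random test, each $e_l$ is uniform on $E$.

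Let $\Omega$ be the set of pairs consisting of a test and a function $\xi:\Sigma_2\to[t]$. Then $|\Omega|\le N^{1+o(1)}$.

For $i\in V_1$ and $s\in\Sigma_1$, form a list $\Omega_{i,s}$, with repetitions allowed, as follows. For each test and each position $l$ at which $e_l$ is incident with $i$, list that test with every $\xi$ satisfying $\xi(\pi_{e_l}(s))=l$. This list has length $\omega_i|\Omega|$, whatever $s$ is.

Suppose that the formula is satisfiable, and let $\psi:V_1\to\Sigma_1$ be part of a labelling satisfying all edges. All edges of a test then project to one label $s'$. The pair of this test and $\xi$ is listed through position $\xi(s')$. Hence the lists $\Omega_{i,\psi(i)}$ cover $\Omega$.

Suppose that the formula is unsatisfiable. We claim that for every $\psi:V_1\to\Sigma_1$ and every $J\subseteq V_1$,
$$\frac1{|\Omega|}\Big|\bigcup_{i\in J}\Omega_{i,\psi(i)}\Big|\le1-e^{-\omega(J)}+\zeta. \tag{6.3}$$

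At a vertex of $V_2$, let $\mu_{s'}$ be the fraction of its edges that project to $s'$ under $\psi$. By the eigenvalue bound, two given distinct positions of a random test at that vertex have the same projection with probability at most
$$\sum_{s'}(\mu_{s'}^2+\delta\mu_{s'})\le\max_{s'}\mu_{s'}+\delta.$$
The degree-weighted average of $\max_{s'}\mu_{s'}$ over $V_2$ is at most $\delta$, by Theorem 3.3. So all but a fraction $t^2\delta$ of the tests have $t$ distinct projections.

For a test with distinct projections and $r$ positions incident with $J$, the covered fraction of the functions $\xi$ is $1-(1-1/t)^r$. The average of $r$ over all tests is $t\omega(J)$. By concavity, the left side of (6.3) is at most
$$1-(1-1/t)^{t\omega(J)}+t^2\delta\le1-e^{-\omega(J)}+1/t+t^2\delta.$$
Here we used $(1-1/t)^{t-1}\ge1/e$. This proves (6.3).

*Step (ii): iteration.* For lists of words $Z$ and $Y$, let $Z\times Y$ be the list of all concatenations, with multiplicity. Define digraphs with one source and one sink recursively.

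- $H_0(Z)$ is a path whose arcs are coloured by the entries of $Z$.
- $H_j(Z)$ is the series composition, over $i\in V_1$, of the parallel composition, over $s\in\Sigma_1$, of the digraphs $H_{j-1}(Z\times\Omega_{i,s})$.

Let $H=H_h(Z_0)$, where $Z_0$ contains just the empty word, and put $q=|\Omega|^h$. The digraph $H$ is acyclic, its colours lie in $\Omega^h$, and it has $(|\Sigma_1||\Omega|)^h\le N^{h+o(1)}$ arcs.

Call $Z_0$ a *0-list*. A *$j$-list* is the union with multiplicity, over $i\in V_1$, of lists $\Omega_{i,\psi(i)}\times Y_i$, where $\psi:V_1\to\Sigma_1$ is arbitrary and each $Y_i$ is a $(j-1)$-list. By induction, every $j$-list has length $|\Omega|^j$. Also by induction, the colour lists of the source–sink paths of $H_j(Z)$ are, up to order, exactly the lists $Z\times Y$ with $Y$ a $j$-list. In particular, every source–sink path of $H$ has $q$ arcs.

If the formula is satisfiable, using a satisfying $\psi$ at every level gives a path containing all $q$ colours. So if some word of $\Omega^h$ colours no arc, we may declare the formula unsatisfiable. Otherwise $H$ has exactly $q$ colours.

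Suppose finally that the formula is unsatisfiable. We show that a $j$-list covers at most a fraction $\gamma_j+j\zeta$ of $\Omega^j$. This holds for $j=0$.

For a uniformly random $z\in\Omega^{j-1}$, put $J(z)=\{i:z\in Y_i\}$. By induction, $\mathbb E\,\omega(J(z))\le\gamma_{j-1}+(j-1)\zeta$. A word with suffix $z$ is covered exactly when its first letter lies in $\bigcup_{i\in J(z)}\Omega_{i,\psi(i)}$. By (6.3) and concavity, the covered fraction is at most
$$1-e^{-\gamma_{j-1}-(j-1)\zeta}+\zeta\le\gamma_j+j\zeta.$$
Taking $j=h$ completes the proof. ∎

***Proof of Theorem 4.10.*** Choose $\zeta\in(0,1)$ with $\rho<2-\gamma_h-h\zeta$. Given a formula of size $N$, Lemmas 4.9 and 4.8 either decide it or produce a system with $n\le N^{h+o(1)}$ and costs in $\{0,1\}$.

This system has $\mathrm{OPT}=q$ if the formula is satisfiable, and $\mathrm{OPT}>\rho q$ otherwise. A $\rho$-approximation distinguishes the two cases. With the stated running time it decides satisfiability in time $2^{N^{h\theta+o(1)}}\mathrm{poly}(N)=2^{o(N)}$, contrary to ETH. ∎

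***Proof of Corollary 4.11.*** For $t>0$,
$$\frac1t+\frac12<\frac1{1-e^{-t}}=\frac12+\frac12\coth\frac t2\le\frac1t+\frac12+\frac t{12}. \tag{6.4}$$
Applying the first inequality twice gives $1/\gamma_h>1+1/\gamma_{h-2}=1/(2-\alpha_h)$. Thus $\alpha_h<\beta_h$.

Enumerating all perfect matchings of $\widehat\Gamma$ solves $(\mathcal P_1)$ in time $2^{O(n\log n)}\,\mathrm{poly}$. Together with Theorem 4.10 for $h=1$, this gives (1). Theorems 4.7 and 4.10 give (2).

For (3), the first inequality in (6.4) gives $1/\gamma_j\ge1+j/2$. Substituting this in the second gives $1/\gamma_j\le j/2+O(\log(j+2))$.

With $h=\lfloor2/\varepsilon\rfloor$ we have $\gamma_h<\varepsilon$, so $\theta(2-\varepsilon)\ge1/h\ge\varepsilon/2$. On the other hand, some integer $h=2/\varepsilon-O(\log(1/\varepsilon))$ satisfies $1+1/\gamma_{h-2}<1/\varepsilon$, that is, $\alpha_h<2-\varepsilon$. Theorem 4.7 then gives
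$$\theta(2-\varepsilon)\le1/h=\varepsilon/2+O(\varepsilon^2\log(1/\varepsilon)).\qquad∎$$
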